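# Recovering Predictive States of Infinite Memory Processes via One Random Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many numbers a recurrent model must forecast before its hidden state is forced to contain the predictive state of a process. Wieck-Sosa and Shalizi identify a $p$-dimensional predictive state from $2p+1$ forecasts, assuming that a given block of the future determines it. We show that for the hidden state, one forecast is enough. For every irreducible analytic model with positive densities, $\ell$ random targets built from the next $n$ observations suffice when $\ell(n+1)>6p$. Any recurrent model that forecasts them then holds the predictive state, apart from what a fixed window of recent observations supplies. No window is needed if distinct states have distinct updates. Conversely, if $\ell n<p$, there is such a process for which every choice of targets fails. The process need not be generic, no identifying horizon is assumed, and the conclusion is stable under forecast error.

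## 1 Introduction

Consider a stationary process $(X_t)_{t\in\mathbb Z}$ with past $\mathcal F_t=\sigma(X_{-\infty:t})$. A *predictive state* is a statistic $S_t$ of the past that obeys a recursion $S_{t+1}=\tau(S_t,X_{t+1})$ and satisfies
$$\mathcal L(X_{t+1:\infty}\mid\mathcal F_t)=\mathcal L(X_{t+1:\infty}\mid S_t).$$

Wieck-Sosa and Shalizi (2026), hereafter WS, train a recurrent neural network (RNN) to forecast $2p+1$ random Fourier features of a block of future observations. They prove that the exact forecasts determine a $p$-dimensional state. The network's outputs are then passed to a density estimator, and its hidden state plays no further role.

Fewer than $p$ continuous forecasts cannot be coordinates on a $p$-dimensional cube. However, a hidden state must hold both the current forecasts and whatever is needed to update them. This suggests a question:

> How many forecasts, looking how far ahead, force the hidden state itself to be sufficient for the whole future?

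In the worst case, the number of forecasts times the block length must be of order $p$, and this is enough.

### 1.1 Related Work

#### 1.1.1 Predictive States

**Foundations.** A recursive statistic that determines the full law of the next observation is sufficient for the whole future (Shalizi and Crutchfield, 2001; WS, Theorem 1). We replace that full law by one conditional mean. Our proofs use the linear operators of Jaeger (2000) and Littman et al. (2001), without assuming that they act on a finite-dimensional space.

**Deep Learning.** Downey et al. (2017) combine RNNs with random features of the future. Zheng et al. (2021) find experimentally that random auxiliary predictions yield useful states, and Lambrechts et al. (2022) find that RNNs trained on value functions come to encode beliefs. Zhang and Xu (2026) study banks of forecasts that themselves embed the state, as in WS.

#### 1.1.2 Comparisons

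**Generic Observability.** One generic output observes a generic dynamical system (Aeyels, 1981; Takens, 1981). Those theorems perturb the output freely as a function of the state. A forecast cannot be perturbed freely, because it is a linear functional of the law of the future. Indeed, in Theorem 3 every forecast of a short block fails.

**Borrowed Tools.** Comparing states through their responses to continuations goes back to Moore (1956) and Nerode (1958). Our dimension count adapts those of Sauer et al. (1991), Sontag (2002) and Amir et al. (2023). The rank stabilization argument is modeled on the one for probabilistic automata (Paz, 1971). Zariski closures and flag varieties are standard tools for random matrix products (Benoist and Quint, 2016).

#### 1.1.3 Purpose of This Work

We study identification and its stability, for all recurrent architectures at once. We do not analyze training. Compared with Theorem 2 of WS, we add positivity, irreducibility and analyticity of the model. We drop semialgebraicity and the requirement that a finite block identify the state.

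### 1.2 Contributions

1. Theorem 1 shows that $\ell$ random forecasts of a block of length $n$, followed along continuations, separate states when $\ell(n+1)>6p$. The only exceptions are states that merge within a fixed number of steps.
2. Theorem 2 deduces that every accurate recurrent forecaster carries the predictive state.
3. Theorem 3 shows that $\ell n\ge p$ is necessary in general. For one target, the optimal worst-case block length therefore lies between $p$ and $6p$.

**Paper Outline.** Section 2 gives the model and the main results, Section 3 gives examples, and Section 4 concludes. Appendix A states four lemmas, and Appendix B collects cited results. Appendices C and D contain the proofs.

## 2 Methods and Main Ideas

### 2.1 Probabilistic Sequence Model

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal S\subset\mathbb R^r$ be compact, and let $\nu$ be a probability measure with support $\mathcal X$. The state $S_t\in\mathcal S$ is $\mathcal F_t$-measurable, and
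$$\mathcal L(X_{t+1}\mid\mathcal F_t)=q(x\mid S_t)\,\nu(dx),\qquad S_{t+1}=\tau(S_t,X_{t+1}).\tag{1}$$

A *word* is an element of the disjoint union $\mathcal X^*=\bigsqcup_{j\ge0}\mathcal X^j$. "Almost every word" refers to $\nu^j$ on each $\mathcal X^j$. Write $\tau_ws$ for the state reached from $s$ after reading $w$. Let $P_s$ be the law of the whole future from state $s$, which we identify with its densities
$$P_s(x_1\cdots x_j)=\prod_{i=1}^j q(x_i\mid\tau_{x_1\cdots x_{i-1}}s).$$

**Assumption 1.**

1. The maps $q$ and $\tau:\mathcal S\times\mathcal X\to\mathcal S$ are continuous, and $q>0$.
2. Distinct states have distinct laws $P_s$.
3. (Irreducibility.) For each $s\in\mathcal S$, the set $\{\tau_ws:w\in\mathcal X^*\}$ is dense in $\mathcal S$.

Part 3 holds if $\mathcal S$ is the support of $S_t$ and the diameter of $\tau_w(\mathcal S)$ tends to zero uniformly as $w$ gets longer. The invertibility condition in Appendix A of WS implies such forgetting.

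**Assumption 2.**

1. The set $\mathcal X$ is a nondegenerate box, and $\nu$ is uniform.
2. The maps $q$ and $\tau$ extend real analytically to a neighborhood of $\mathcal S\times\mathcal X$.
3. The upper box dimension of $\mathcal S$ is at most $p\in\mathbb N$.

Part 3 holds for every compact subset of a $p$-dimensional semialgebraic set. DGPs 1 and 2 of WS satisfy both assumptions on their supports whenever $\|A^S\|_2<1$.

### 2.2 Predictive State Representations

Fix a block length $n\ge1$. As in WS, draw $k$ independent random Fourier features (Rahimi and Recht, 2007),
$$\varphi_i(v)=\cos(\Omega_i\cdot v+\alpha_i),\qquad v\in\mathcal X^n,\quad \Omega_i\sim N(0,I_{nd}),\quad\alpha_i\sim U(-\pi,\pi).$$
Compress $\varphi=(\varphi_1,\dots,\varphi_k)^\top$ with an independent $\ell\times k$ matrix $B$ of iid standard normal entries. The target and its exact forecast are
$$Y_{t+1}=B\varphi(X_{t+1:t+n}),\qquad \mathbb E[Y_{t+1}\mid\mathcal F_t]=\Phi(S_t),\qquad \Phi(s)=\int B\varphi\,dP_s.$$
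When $\ell=1$, the target is a single number, however large $k$ is.

The *response* of a state lists the forecasts that would follow each continuation:
$$\Psi(s)=\big(\Phi(\tau_ws)\big)_{w\in\mathcal X^*}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $k\ge2p+1$, and $\ell(n+1)>6p$. There is an integer $J\ge0$, depending only on the model and $n$, such that with probability one over $(\varphi,B)$, all $s,s'\in\mathcal S$ satisfy*
$$\Psi(s)=\Psi(s')\quad\Longrightarrow\quad\tau_ws=\tau_ws'\ \text{ for every }w\in\mathcal X^J.\tag{2}$$
*If $s\mapsto\tau(s,\cdot)$ is one-to-one, we may take $J=0$, so that $\Psi$ is one-to-one.*

The proof follows two states along all continuations and considers the linear span of the differences of their future laws. Bayes' rule forces one of two cases.

- The dimension of this span, seen on blocks of length $n$, grows linearly in $n$. Equal responses then impose more equations than a pair of states can satisfy.
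- The process has a finite-dimensional linear structure. The updated states then lie on flag varieties, and only countably many spans need to be detected.

The second case includes finite hidden Markov models that satisfy Assumption 1. In that case the proof works with $\ell=k=n=1$.

### 2.3 Recurrent Forecasters

A *recurrent forecaster* consists of a state $H_t$ in a standard Borel space, a measurable update $H_{t+1}=F(H_t,X_{t+1})$, and a measurable output $\lambda(H_t)\in\mathbb R^\ell$. We require $H_0$ to be $\mathcal F_0$-measurable. Its excess squared error is
$$\epsilon^2=\sup_{t\ge0}\mathbb E\|\lambda(H_t)-\Phi(S_t)\|^2.$$
Weights fitted before time $0$ and a buffer of lagged inputs can be included in $H_t$, so this covers the RNN of WS.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $(\varphi,B)$ satisfying (2). There is a function $\omega$, with $\omega(\epsilon)\to\omega(0)=0$ as $\epsilon\to0$, such that every recurrent forecaster has a measurable decoder $D$ with*
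$$\mathbb E\big\|\tau_{X_{t-J+1:t}}D(H_{t-J})-S_t\big\|\le\omega(\epsilon),\qquad t\ge J.$$
*In particular, if $\epsilon=0$, then*
$$X_{t+1:\infty}\perp\!\!\!\perp X_{-\infty:t}\mid(H_{t-J},X_{t-J+1:t}).$$
*If also Assumption 2 holds and $\mathcal S$ is semialgebraic, we may take $\omega(\epsilon)=C\epsilon^\gamma$ for some $C,\gamma>0$.*

The function $\omega$ does not depend on the size or regularity of the forecaster. The theorem supports the following variant of the two-stage method of WS.

**Algorithm 1** (Learning from one target).

1. Draw $(\varphi,B)$ with $\ell=1$, $k\ge2p+1$ and $n\ge6p$.
2. Fit a recurrent forecaster of $Y_{t+1}$ by least squares.
3. Estimate the conditional law of $X_{t+1}$ given $(H_{t-J},X_{t-J+1:t})$.

The trade-off between $\ell$ and $n$ is optimal up to a constant factor.

**Theorem 3.** *For all $p,n\ge1$, there is a stationary process satisfying Assumptions 1 and 2, with every $\tau(\cdot,x)$ one-to-one, that has the following property. If $\ell n<p$, then every bounded measurable target $\mathcal X^n\to\mathbb R^\ell$ has an exact recurrent forecaster whose state is not sufficient for the future.*

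## 3 Examples

Take $\mathcal X=\mathcal S=[0,1]^p$ and
$$q(x\mid s)=1+\frac1{2p}\sum_{j=1}^ps_j\cos(\pi x_j).$$
If $\ell<p$, invariance of domain shows that $\Phi$ is not one-to-one, whatever the block length.

**The window cannot always be omitted.** Let $\tau(s,x)=x$. Both assumptions hold, and $\Psi(s)=\Psi(s')$ exactly when $\Phi(s)=\Phi(s')$. Thus (2) holds with $J=1$, but fails with $J=0$ when $\ell<p$.

**Irreducibility cannot be omitted.** Let $\tau(s,x)=s$, which gives a mixture of iid processes. Again $\Psi$ contains no more information than $\Phi$. Distinct states never merge, so (2) fails for every $J$ when $\ell<p$.

## 4 Conclusion and Future Work

Forecasts need not be coordinates for the predictive state in order to force a recurrent model to store it. A longer block can replace additional targets, down to a single scalar.

Three questions remain open. First, the process in Theorem 3 is periodic when $n>1$, and mixing processes may allow shorter blocks. Second, outside the finite rank case our scalar target is a sum of at least $2p+1$ cosines, and we do not know whether one cosine of a long block always suffices. Third, $\omega$ and $\gamma$ are not explicit, so we do not claim better convergence rates than WS.

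**AI use statement.** This paper, including its proofs, was produced by an AI system.

## References

- Aeyels, D. (1981). Generic observability of differentiable systems. *SIAM J. Control Optim.* 19.
- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Benoist, Y. and Quint, J.-F. (2016). *Random Walks on Reductive Groups*. Springer.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.
- Borel, A. (1991). *Linear Algebraic Groups*, 2nd ed. Springer.
- Downey, C., Hefny, A., Boots, B., Gordon, G., and Li, B. (2017). Predictive state recurrent neural networks. *NeurIPS*.
- Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.
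- Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Comput.* 12.
- Lambrechts, G., Bolland, A., and Ernst, D. (2022). Recurrent networks, hidden states and beliefs in partially observable environments. *TMLR*.
- Littman, M., Sutton, R., and Singh, S. (2001). Predictive representations of state. *NeurIPS*.
- Moore, E. (1956). Gedanken-experiments on sequential machines. In *Automata Studies*.
- Nerode, A. (1958). Linear automaton transformations. *Proc. AMS* 9.
- Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Sauer, T., Yorke, J., and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.
- Shalizi, C. and Crutchfield, J. (2001). Computational mechanics: pattern and prediction, structure and simplicity. *J. Stat. Phys.* 104.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
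- Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- Wieck-Sosa, M. and Shalizi, C. (2026). Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524.
- Zhang, L. and Xu, C. (2026). What can a recurrent state safely forget? arXiv:2609.23366.
- Zheng, Z., Veeriah, V., Vuorio, R., Lewis, R., and Singh, S. (2021). Learning state representations from random deep action-conditional predictions. *NeurIPS*.

## A Additional Theoretical Results

Assumption 1 is in force throughout the appendices.

Let $V$ be the linear span of the functions $P_s$ on $\mathcal X^*$. Write $f|_j$ for the restriction of $f\in V$ to $\mathcal X^j$, and likewise for subspaces. Since $f(w)=\int f(wx)\,\nu(dx)$, the restriction $f|_j$ determines $f$ on all shorter words.

Define $(M_uf)(w)=f(uw)$. Then
$$M_{uv}=M_vM_u,\qquad M_uP_s=P_s(u)P_{\tau_us}.$$
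The *rank* of a word $u$ is $\dim M_uV$. Words of rank at most a given integer form a closed set, since this condition is the vanishing of certain minors. The model has *finite rank* if, for some $j\ge1$, the words of finite rank in $\mathcal X^j$ have positive measure.

For a pair of states $(s,s')$, put
$$f_w=P_{\tau_ws}-P_{\tau_ws'},\qquad W(s,s')=\operatorname{span}\{f_w:w\in\mathcal X^*\}.$$
Thus $\Psi(s)=\Psi(s')$ if and only if $\int B\varphi\,f\,d\nu^n=0$ for every $f\in W(s,s')$. The formula for $M_uP_s$, which is Bayes' rule, gives
$$M_uf_w=f_w(u)\,P_{\tau_{wu}s}+P_{\tau_ws'}(u)\,f_{wu}.\tag{3}$$
The *depth* of a nonzero $f_w$ is the least $j$ with $f_w|_j\ne0$.

**Lemma 1.** *If $s\ne s'$, the depths that occur form a nonempty initial segment of $\{1,2,\dots\}$. If depth $m\le n$ occurs, then $\dim W(s,s')|_n\ge m$.*

**Lemma 2.** *Suppose Assumption 2 holds and the model does not have finite rank. For every $n\ge1$ there is $J$ such that*
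$$\dim W(s,s')|_n\ge(n+1)/3$$
*whenever $\tau_ws\ne\tau_ws'$ for some $w\in\mathcal X^J$.*

**Lemma 3.** *Suppose Assumption 2 holds, $k>2p$, and $\delta$ is an integer with $\ell\delta>2p$. With probability one, $\Psi(s)\ne\Psi(s')$ for all pairs with $\dim W(s,s')|_n\ge\delta$.*

**Lemma 4.** *Suppose the model has finite rank. There are an integer $J$, a set $\mathcal G\subset\mathcal X^J$ of positive measure, and a countable set $\mathcal D$ of pairs of distinct states with the following property. If $\tau_us\ne\tau_us'$ for some $u\in\mathcal G$, then $W(s,s')\supset W(a,b)$ for some $(a,b)\in\mathcal D$.*

## B Preliminaries

We use the uniqueness theorem for Fourier transforms of finite signed measures. We also use the fact that an analytic function on a box or on Euclidean space vanishes either identically or only on a null set. Under Assumption 2, this applies to $\tau_ws$ and $P_s(w)$ as functions of $w\in\mathcal X^j$.

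**Lemma 5** (Blackwell and Dubins, 1962). *Let $P\ll Q$ be probability measures on $\mathcal X^{\mathbb N}$. Then, $P$-almost surely, the total variation distance between their conditional laws of the future given the first $t$ coordinates tends to zero.*

**Lemma 6** (Borel, 1991; Benoist and Quint, 2016). *Let $U\ne0$ be a finite-dimensional complex vector space, and let $\Gamma\subset GL(U)$ be a nonempty semigroup. Its Zariski closure $\mathsf G$ in $GL(U)$ is a group. This group has a Zariski closed orbit $\mathcal O$ in the projective space $\mathbb P(U)$, and it has finitely many orbits on $\mathcal O\times\mathcal O$.*

The last assertion follows from the Bruhat decomposition. Each component of $\mathcal O$ is a quotient of the identity component $\mathsf G^0$ by a parabolic subgroup. Any two parabolic subgroups have finitely many double cosets in $\mathsf G^0$.

**Lemma 7** (Frisch, 1967; Łojasiewicz's inequality, see Bierstone and Milman, 1988). *Let $K$ be compact and semialgebraic. The ring of germs of real analytic functions along $K$ is Noetherian. If $g,h$ belong to this ring and $g$ vanishes on $K\cap\{h=0\}$, then $|g|\le C|h|^\gamma$ on $K$ for some $C,\gamma>0$.*

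## C Proofs of Main Results

### C.1 Proof of Theorem 1

If the model does not have finite rank, combine Lemmas 2 and 3 with $\delta=\lceil(n+1)/3\rceil$.

Suppose it has finite rank, and take $J,\mathcal G,\mathcal D$ from Lemma 4. For each $(a,b)\in\mathcal D$, Lemma 1 gives $f\in W(a,b)$ with $f|_n\ne0$. The function
$$(\Omega,\alpha)\mapsto\int\cos(\Omega\cdot v+\alpha)f(v)\,\nu^n(dv)$$
is analytic and not identically zero. Hence $\int\varphi f\,d\nu^n\ne0$ almost surely, and its image under $B$ is almost surely nonzero.

Since $\mathcal D$ is countable, this holds for all its pairs at once. On that event, $\Psi(s)=\Psi(s')$ implies $\tau_us=\tau_us'$ for all $u\in\mathcal G$. Analyticity extends the equality to $\mathcal X^J$.

Finally, suppose $s\mapsto\tau(s,\cdot)$ is one-to-one. Agreement after all words of length $j\ge1$ then implies agreement after all words of length $j-1$. Descending to $j=0$ gives $s=s'$. ∎

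### C.2 Proof of Theorem 2

**Step 1.** We recover the response from the hidden state. Project $\lambda$ onto a ball containing $\Phi(\mathcal S)$, which does not increase the error. Let $q_-=\min q\in(0,1]$, and give $\mathcal X^*$ the finite measure $\mu=\sum_{j\ge0}(q_-/2)^j\nu^j$.

The map $\Psi:\mathcal S\to L^2(\mu;\mathbb R^\ell)$ is continuous. Responses are continuous in $w$, so responses that agree in this space agree at every word.

Let $\hat\Psi(h)(w)$ be the forecaster's output after it reads $w$ from state $h$. Given $\mathcal F_t$, the next $j$ observations have density at least $q_-^j$. Therefore
$$\mathbb E\|\hat\Psi(H_t)-\Psi(S_t)\|^2\le\sum_{j\ge0}2^{-j}\,\mathbb E\|\lambda(H_{t+j})-\Phi(S_{t+j})\|^2\le2\epsilon^2.$$

**Step 2.** Let $D(h)$ be a measurable minimizer of $s\mapsto\|\hat\Psi(h)-\Psi(s)\|$ over the compact set $\mathcal S$. The triangle inequality gives
$$\mathbb E\|\Psi(D(H_t))-\Psi(S_t)\|^2\le8\epsilon^2.\tag{4}$$
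Define
$$\omega_0(\eta)=\max\{\|\tau_ws-\tau_ws'\|:w\in\mathcal X^J,\ \|\Psi(s)-\Psi(s')\|\le\eta\}.$$
By (2) and compactness, $\omega_0(\eta)\to\omega_0(0)=0$ as $\eta\to0$. Apply (4) at time $t-J$, together with Markov's inequality. This proves the bound with
$$\omega(\epsilon)=\omega_0(\sqrt\epsilon)+8\epsilon\operatorname{diam}\mathcal S.$$

If $\epsilon=0$, then $S_t$ is a function of the $\mathcal F_t$-measurable variable $(H_{t-J},X_{t-J+1:t})$. The conditional independence follows because the future has conditional law $P_{S_t}$ given $\mathcal F_t$.

**Step 3.** Under the additional hypotheses, each function
$$h_j(s,s')=\int\|\Phi(\tau_ws)-\Phi(\tau_ws')\|^2\,\nu^j(dw)$$
is analytic near $\mathcal S^2$. By Lemma 7, finitely many of them have the same common zeros in $\mathcal S^2$ as the whole family. Their sum $h$ is at most a constant times $\|\Psi(s)-\Psi(s')\|^2$.

By (2), Lemma 7 applies on $\mathcal S^2\times\mathcal X^J$ to $h$ and $g=\|\tau_ws-\tau_ws'\|^2$. It gives $\omega_0(\eta)\le C\eta^\gamma$, and we may assume $\gamma\le1$ because $\omega_0$ is bounded. Now (4) and Jensen's inequality give the claim. ∎

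### C.3 Proof of Theorem 3

**Step 1.** We construct the process. Let $\mathcal X=[0,1]$, $e_j(x)=\cos(\pi jx)$ and $e=(e_1,\dots,e_p)$. Put
$$K=\Big\{\sum_{j\ge0}2^{-j-1}e(x_j):x_j\in\mathcal X\Big\},\qquad\mathcal S=\{0,\dots,n-1\}\times K.$$
Define
$$\tau((c,z),x)=\Big(c+1\bmod n,\ \frac{z+e(x)}2\Big),\qquad q(x\mid c,z)=1+\mathbf 1\{c=0\}\,\frac{e_{p+1}(x)+z\cdot e(x)}{2p+2}.$$
Then $q\ge1/2$, the updates are one-to-one, and Assumption 2 holds. Long words, with lengths in any chosen residue class, bring any $z$ arbitrarily close to any point of $K$. This gives irreducibility.

Starting from $(c,z)$, exactly one of the next $n$ observations, say the $j$-th, is drawn at clock value zero. It is the only one for which $e_{p+1}$ has nonzero mean, so $P_{(c,z)}$ determines $j$ and hence $c$. The mean of $e$ at that observation is $2^{1-j}z/(4p+4)$, which determines $z$. Thus Assumption 1 holds.

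**Step 2.** The state chain is Feller on a compact space, so it has a stationary version $(c_t,z_t)$. The recursion gives $z_t=\sum_{j\ge0}2^{-j-1}e(X_{t-j})$.

The averages of $e_{p+1}(X_{t+1-jn})$ over $j\ge1$ converge in $L^2$ to $\mathbf 1\{c_t=0\}/(4p+4)$, because the errors are bounded and orthogonal. Applying this at times $t,\dots,t-n+1$ recovers $c_t$. Hence the state is a function of the past.

Given $\mathcal F_{t-p}$, the vector $z_t$ is an analytic function of $p$ observations that have a joint density. Its Jacobian determinant is a nonzero multiple of $\det[e_i'(x_j)]$. This is nonzero almost everywhere, since the $e_i'$ are linearly independent. So $z_t$ has a Lebesgue density on $\mathbb R^p$, conditionally on $c_t$.

**Step 3.** The density $P_{(c,z)}|_n$ has only one nonconstant factor, and that factor is affine in $z$. The forecast of any target therefore has the form $A_cz+a_c$ with $A_c\in\mathbb R^{\ell\times p}$. Stack these matrices into $A\in\mathbb R^{\ell n\times p}$.

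The variable $H_t=(c_t,Az_t)$ determines the exact forecast. It is recurrent, because
$$Az_{t+1}=\tfrac12\big(Az_t+Ae(X_{t+1})\big).$$
If $\ell n<p$, then $A$ has a nontrivial kernel. By Step 2 and Fubini's theorem, $z_t$ is not almost surely a function of $H_t$. Distinct states have distinct future laws, so $H_t$ is not sufficient. ∎

## D Proofs of Additional Results

### D.1 Proof of Lemma 1

The function $P_s-P_{s'}$ is nonzero, and every $f_w$ vanishes on the empty word. So some depth occurs, and all depths are positive.

Suppose $f_w$ has depth $j\ge2$. Then $f_w(x)=0$ for each $x\in\mathcal X$, and (3) shows that $f_{wx}$ is a positive multiple of $M_xf_w$. Hence some $f_{wx}$ has depth $j-1$.

Elements of depths $1,\dots,m$ are linearly independent on $\mathcal X^n$ when $m\le n$. Indeed, a combination that vanishes there also vanishes on all shorter words, which eliminates its coefficients in order of depth. ∎

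### D.2 Proof of Lemma 2

**Step 1.** Fix $m\ge1$, and put $r_j=\sup_{u\in\mathcal X^m}\dim(M_uV)|_j$. We show that
$$r_j\ge j+1\qquad\text{for all }j\ge0.\tag{5}$$
The sequence is nondecreasing and $r_0=1$, so it suffices to exclude $r_j=r_{j+1}<\infty$.

Suppose this equality holds. Minors are analytic in $u$, so both suprema are attained on a set $\mathcal U\subset\mathcal X^m$ of full measure. For $u\in\mathcal U$, marginalization maps $(M_uV)|_{j+1}$ onto $(M_uV)|_j$, and the dimensions agree. Hence
$$(M_uf)|_j=0\ \Longrightarrow\ (M_uf)|_{j+1}=0\qquad(f\in V,\ u\in\mathcal U).\tag{6}$$

By Fubini's theorem, almost every $u\in\mathcal X^m$ has the following property: for almost every word $v$, the last $m$ letters of $uv$ form a word in $\mathcal U$. Fix such a $u$, and suppose $(M_uf)|_{j+i}=0$ for some $i\ge0$.

For almost every $v\in\mathcal X^i$, write $uv=v'u'$ with $u'\in\mathcal U$. The function $M_{uv}f=M_{u'}(M_{v'}f)$ vanishes on $\mathcal X^j$, so by (6) it vanishes on $\mathcal X^{j+1}$. By continuity in $v$, we get $(M_uf)|_{j+i+1}=0$.

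By induction, $(M_uf)|_j=0$ implies $M_uf=0$. So almost every $u\in\mathcal X^m$ has rank at most $r_j$. This contradicts the hypothesis and proves (5).

**Step 2.** We choose $J$. For each $1\le m<n$, (5) provides a word $u\in\mathcal X^m$, states $a_0,\dots,a_{n-m}$, and words $v_0,\dots,v_{n-m}\in\mathcal X^{n-m}$ such that
$$\det\big[P_{a_i}(uv_j)\big]_{i,j}\ne0.\tag{7}$$
This remains true when each $a_i$ ranges over some relatively open neighborhood $N_{m,i}\subset\mathcal S$.

By irreducibility, continuity and compactness, there is $J$ such that every state can be steered into each of these finitely many sets by a word of length at most $J$.

**Step 3.** Suppose $\tau_ws\ne\tau_ws'$ for some $w\in\mathcal X^J$. The same holds for every prefix of $w$. By analyticity, $f_w\ne0$ for almost every word of each length at most $J$. Write $W=W(s,s')$ and $\delta=\dim W|_n$.

If depth $n$ occurs, Lemma 1 gives $\delta\ge n$, which is enough. Otherwise there is a largest depth $m<n$, and $\delta\ge m$. Choose words $w_0,\dots,w_{n-m}$ of length at most $J$ such that
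$$a_i:=\tau_{w_i}s\in N_{m,i},\qquad f_{w_i}\ne0.$$
This is possible because the first condition defines a nonempty open set of words.

Since $m$ is the largest depth, $f_{w_i}|_m\ne0$. Thus the functions $u\mapsto f_{w_i}(u)$ and the determinant in (7) are analytic on $\mathcal X^m$, and none is identically zero. Choose $u$ at which none vanishes.

By (3), each $M_uP_{a_i}$ belongs to $M_uW+W$. By (7), these $n-m+1$ functions are linearly independent on $\mathcal X^{n-m}$. Both $(M_uW)|_{n-m}$ and $W|_{n-m}$ are linear images of $W|_n$. Therefore $n-m+1\le2\delta$. Adding $m\le\delta$ gives $n+1\le3\delta$. ∎

### D.3 Proof of Lemma 3

**Step 1.** If $\dim W(s,s')|_n\ge\delta$, there are words $w_1,\dots,w_\delta$ for which the $f_{w_j}|_n$ are linearly independent. By continuity, they can be taken from a fixed countable dense set. It therefore suffices to fix these words and treat the set $\mathcal C$ of pairs $c=(s,s')$ for which independence holds.

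For $\vartheta=(\Omega,\alpha)$, define
$$h(c,\vartheta)=\Big(\int\cos(\Omega\cdot v+\alpha)\,f_{w_j}(v)\,\nu^n(dv)\Big)_{j\le\delta}.$$
This map is analytic in $\vartheta$. It and all its $\vartheta$-derivatives are locally Lipschitz in $(c,\vartheta)$. For $c\in\mathcal C$, the values of $h(c,\cdot)$ span $\mathbb R^\delta$, by uniqueness of Fourier transforms.

Collect the random parameters into $\zeta=(B,\vartheta_1,\dots,\vartheta_k)\in\mathbb R^N$. Equal responses imply
$$\sum_{i=1}^kB_{ai}\,h(c,\vartheta_i)=0,\qquad a=1,\dots,\ell.\tag{8}$$

**Step 2.** We show that each solution $(c,\zeta)$ of (8) is a zero of one of countably many maps $E:\mathcal C\times\mathbb R^N\to\mathbb R^\kappa$, where $\kappa>2p$ and $\partial_\zeta E$ has rank $\kappa$ at that solution.

Choose $I\subset\{1,\dots,k\}$ so that the vectors $h(c,\vartheta_i)$, $i\in I$, form a basis for the span of all $k$ vectors. Choose $|I|$ coordinates on which they remain independent. Those coordinates of (8) give $\ell|I|$ equations whose Jacobian in $(B_{ai})_{a\le\ell,\,i\in I}$ is invertible. If $|I|=\delta$, these equations form the required map.

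Suppose $|I|<\delta$. Consider the minors of order $|I|+1$ of the matrix with columns $h(c,\vartheta_i)$, $i\in I$, and $h(c,\vartheta)$. One of them is not identically zero in $\vartheta$. It vanishes at $\vartheta=\vartheta_j$ for each $j\notin I$. By analyticity, for each such $j$, one of its $\vartheta$-derivatives, possibly of order zero, vanishes at $\vartheta_j$ and has nonzero gradient there.

Append these $k-|I|$ equations. None involves $B$, and the equation for $j$ involves no other $\vartheta_{j'}$ with $j'\notin I$. The Jacobian therefore contains an invertible block triangular submatrix of order
$$\kappa=\ell|I|+k-|I|\ge k>2p.$$
Only countably many maps arise from these choices.

**Step 3.** Near such a zero, split $\zeta=(\zeta',\zeta'')$ so that $\partial_{\zeta'}E$ is invertible. This derivative is continuous and $E$ is locally Lipschitz. Hence any two nearby zeros satisfy
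$$\|\zeta_1'-\zeta_2'\|\le C\big(\|c_1-c_2\|+\|\zeta_1''-\zeta_2''\|\big).$$
The corresponding values of $\zeta$ lie in a Lipschitz image of a subset of $\mathcal S^2\times\mathbb R^{N-\kappa}$. This image has Hausdorff dimension at most $2p+N-\kappa<N$.

Countably many such neighborhoods cover all solutions of (8). Since $\zeta$ has a density, almost surely there is no solution. ∎

### D.4 Proof of Lemma 4

**Step 1.** We construct a semigroup of invertible maps. Let $\rho$ be the least integer such that, for some $J\ge1$, the set $\mathcal G_0\subset\mathcal X^J$ of words of rank at most $\rho$ has positive measure. Fix such a $J$. Then $\rho\ge1$, and almost every nonempty word has rank at least $\rho$.

Let $\mathcal G$ consist of those $u\in\mathcal G_0$ for which $uv$ and $vu$ have rank at least $\rho$ for almost every word $v$, including the empty word. By Fubini's theorem, $\mathcal G$ has full measure in $\mathcal G_0$.

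Fix $u\in\mathcal G$, and put $U=M_uV$, which has dimension $\rho$. Call $v$ a *return word* if $M_{vu}U=U$. We claim that almost every $v$ containing a block from $\mathcal G_0$ is a return word.

For such a word, $\dim M_vV\le\rho$, while $M_vU=M_{uv}V$ has dimension at least $\rho$. So $M_vU=M_vV$. It follows that $M_{vu}U=M_{vu}V$, which is a subspace of $U$ of dimension at least $\rho$. This proves the claim.

The maps $M_{vu}|_U$, for return words $v$, form a nonempty semigroup $\Gamma\subset GL(U)$, since $M_{v'u}M_{vu}=M_{(vuv')u}$. Apply Lemma 6 on the complexification $U_{\mathbb C}$ to obtain $\mathsf G$ and a closed orbit $\mathcal O$.

**Step 2.** We show that $[P_{\tau_ub}]\in\mathcal O$ for every $b\in\mathcal S$, where brackets denote points of projective space.

Take $[f]\in\mathcal O$, and write $f=\sum_jc_jP_{s_j}$ as a finite complex combination. Let $Q$ be the average of the measures $P_{s_j}$, and let $L_j=dP_{s_j}/dQ$. Since $f\ne0$, the function $L=\sum_jc_jL_j$ is nonzero with positive $Q$-probability.

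The following statements hold $P_{s_j}$-almost surely, and hence $Q$-almost surely on $\{L_j>0\}$.

- The states $\tau_{x_{1:t}}s_j$ visit every nonempty open subset of $\mathcal S$ infinitely often. Indeed, irreducibility, compactness and positivity give a uniform positive chance of entering a given open set within a bounded time, and $\mathcal S$ has a countable base.
- The prefix $x_{1:t}$ is a return word for all large $t$. Indeed, a block from $\mathcal G_0$ eventually appears because $q$ is bounded below, and the prefixes avoid the null sets of Step 1.
- The total variation distance between $P_{\tau_{x_{1:t}}s_j}$ and the conditional law of the future under $Q$ tends to zero, by Lemma 5.

Also, $P_{s_j}(x_{1:t})/Q(x_{1:t})\to L_j$ holds $Q$-almost surely, by martingale convergence. Fix a sequence with $L\ne0$ that lies outside all these exceptional sets, and choose $i$ with $L_i>0$.

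Given $b$, pass to a subsequence along which $\tau_{x_{1:t}}s_i\to b$. The map $s\mapsto P_s$ is weakly continuous and one-to-one on a compact set, so it is a homeomorphism onto its image. The third statement then gives $\tau_{x_{1:t}}s_j\to b$ for every $j$ with $L_j>0$. The terms with $L_j=0$ below tend to zero, because $\sup_sP_s(w)<\infty$ for each $w$. Therefore, pointwise on words,
$$\frac{M_{x_{1:t}}f}{Q(x_{1:t})}=\sum_jc_j\frac{P_{s_j}(x_{1:t})}{Q(x_{1:t})}\,P_{\tau_{x_{1:t}}s_j}\longrightarrow L\,P_b.$$

Apply $M_u$. Pointwise convergence in the finite-dimensional space $U_{\mathbb C}$ is ordinary convergence, so
$$[M_{x_{1:t}u}f]\longrightarrow[P_{\tau_ub}].$$
The points on the left eventually lie in $\Gamma[f]\subset\mathcal O$. Since $\mathcal O$ is closed, it contains the limit.

**Step 3.** Let $(a,b)$ and $(a',b')$ be pairs in $\tau_u(\mathcal S)$ whose images in $\mathcal O\times\mathcal O$ lie in the same $\mathsf G$-orbit. We show that $W(a,b)=W(a',b')$.

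For a word $w$, consider the map
$$\pi_w(g)=(gP_b)(w)\,M_wgP_a-(gP_a)(w)\,M_wgP_b.$$
It is polynomial in $g$ and takes values in the finite-dimensional space $M_wU_{\mathbb C}$. For $g=M_{vu}|_U\in\Gamma$,
$$\pi_w(g)=P_a(vuw)\,P_b(vuw)\,\big(P_{\tau_{vuw}a}-P_{\tau_{vuw}b}\big)\in W(a,b).$$
By Zariski density, $\pi_w(g)$ lies in the complex span of $W(a,b)$ for every $g\in\mathsf G$.

Choose $g\in\mathsf G$ with $gP_a=\alpha P_{a'}$ and $gP_b=\beta P_{b'}$, where $\alpha\beta\ne0$. Then $\pi_w(g)$ is a nonzero multiple of the real function $P_{\tau_wa'}-P_{\tau_wb'}$. Hence $W(a',b')\subset W(a,b)$, and equality follows by symmetry.

**Step 4.** By Lemma 6 and Steps 2 and 3, pairs of distinct states in $\tau_u(\mathcal S)$ generate only finitely many spaces $W$. Choose one pair for each such space. Let $\mathcal D$ collect these pairs as $u$ ranges over a countable dense subset of $\mathcal G$.

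Suppose $\tau_us\ne\tau_us'$ for some $u\in\mathcal G$. By continuity, we may take $u$ in that countable subset. Then $W(s,s')\supset W(\tau_us,\tau_us')$, and the latter space equals $W(a,b)$ for some $(a,b)\in\mathcal D$. ∎
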